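\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithm,algorithmic,enumitem,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\vphi}{\varphi}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bs}{\bm{s}}
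\newcommand{\ba}{\bm{a}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{The Computational Complexity of Learning\\ Mixtures of Linear Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Global training guarantees for Gaussian-gated mixtures of linear experts require the gate centers to be far apart. We determine the cost of learning these models when that requirement is dropped. For $m$ experts with polynomially bounded parameters and any $1\le t\le\log_2m$, we give an algorithm that uses $m^{O(t)}$ samples and $m^{O(tm^{1/t})}$ time and returns a mixture of experts with small Kullback--Leibler loss. It needs no separation of gates or experts and no lower bound on the mixing weights. We prove that this tradeoff is optimal among statistical query algorithms, up to the constants in the exponents, and nearly optimal among all density estimators if Learning With Errors (LWE) is exponentially hard. In particular, the statistical query complexity of the problem is $m^{\Theta(\log m)}$. Under the standard polynomial hardness of LWE, no polynomial-time method reaches small constant loss at gate separation $o(\sqrt{\log m})$. This includes gradient EM run on samples, at any polynomial width and with any efficient initialization. The lower bounds also hold for mixed linear regression with standard Gaussian inputs as soon as intercepts are allowed, although that problem is solvable in polynomial time without them.
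\end{abstract}

\section{Introduction}\label{sec:intro}

A mixture of experts (MoE) routes each input to one of several simple predictors \citep{jacobs1991,jordan1994}, and layers of this kind are now common in large networks \citep{shazeer2017}. The basic theoretical model is the Gaussian-gated mixture of linear experts. A hidden index $\ell\in[m]$ is drawn with probability $\pi_\ell^*$, the input is $\bx\sim N(\bmu_\ell^*,I_d)$, and the response is $y=\bx^\top\btheta^*_\ell+\epsilon$ with standard Gaussian noise. The posterior of $\ell$ given $\bx$ is a softmax router, and the model is trained by minimizing the Kullback--Leibler (KL) divergence from the truth.

\citet{candocia2026} recently proved that population gradient EM does this in polynomially many steps, using $n\gtrsim m\log m$ fitted experts and a least-squares warm start. Their theorem needs the gate centers to be at distance $\Delta\gtrsim\sqrt{nd}$, a regime in which the input reveals which expert produced it. Their experiments succeed at $\Delta=2$, and they ask how far the separation can be relaxed. There is reason to hope that it can be removed. At the other extreme, where all gates sit at the origin, the model is mixed linear regression, for which \citet{cao2027} have just found a polynomial-time algorithm. The question underneath is whether mixtures of linear experts can be learned efficiently, by any method, when the gates overlap.

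We show that under standard assumptions they cannot, and we find how much time is needed. The answer is a tradeoff between data and computation (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Suppose that the dimension and the parameters are polynomially bounded and the target loss is a small constant. For $C\le t\le c\log m$,
\begin{equation}\label{eq:tradeoff}
\text{learning from }m^{t}\text{ samples takes time between}\quad m^{c\,t\,m^{c/t}}\quad\text{and}\quad m^{C\,t\,m^{C/t}},
\end{equation}
where $c,C$ are universal constants. The lower bound is unconditional in the statistical query model, with tolerance $m^{-t}$ in place of the sample size. It holds for all density estimators, with the exponent divided by $O(\log t)$, if LWE is exponentially hard. Polynomially many samples therefore suffice, but only at a running time of $\exp(m^{\Theta(1)})$. More data reduces the time to $m^{\Theta(\log m)}$ and no further.

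The paper makes three contributions.
\begin{itemize}[nosep,leftmargin=*]
\item \textbf{A finite-sample algorithm without separation} (Theorem~\ref{thm:upper}). If all parameters have norm at most $B$, it reaches KL loss $\varepsilon$ in time $\poly(d)\,(mB/\varepsilon)^{O(\log m)}$, and its output is an MoE with $O(m/\varepsilon+m\log B)$ experts. The earlier algorithms we know for this model without separation take time at least exponential in $m$.
\item \textbf{Matching lower bounds along the whole tradeoff} (Theorem~\ref{thm:lower}). They hold at constant accuracy, with no tiny mixing weights, and against learners whose output need not be a mixture.
\item \textbf{The separation needed for efficient training} (Corollary~\ref{cor:sep}). Unless LWE can be solved in polynomial time, every polynomial-time learner needs $\Delta=\Omega(\sqrt{\log m})$. Known clustering results give polynomial time at $\Delta=(\log m)^{1/2+c}$, so the exponent $1/2$ is sharp.
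\end{itemize}

\section{Related Work}\label{sec:related}

\paragraph{EM for over-parameterized mixtures.}
The analysis of \citet{candocia2026} extends that of \citet{zhou2025} for well-separated Gaussian mixtures. \citet{zhang2026} show that a version of gradient EM initialized at data points can fail at separation $d^{1/2-c}$. Their obstruction is specific to that algorithm, and leaves open that a better initialization or update rule would succeed. Our lower bounds apply to every efficient method.

\paragraph{Theory of mixtures of experts.}
\citet{nguyen2024} give statistical rates for maximum likelihood with Gaussian gates, without addressing computation. Algorithmic guarantees rely on further structure, such as orthogonality between gates and experts \citep{makkuva2019} or a latent cluster structure that the router can detect \citep{chen2022,kawata2025}. Since the joint law of $(\bx,y)$ is a Gaussian mixture, general algorithms such as that of \citet{moitra2010} apply, but they are polynomial only for fixed $m$.

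\paragraph{Mixed linear regression and spherical mixtures.}
For mixed linear regression without intercepts, the dependence on $m$ was reduced from exponential \citep{li2018} to subexponential \citep{chen2020} and then to $m^{O(\log^2m)}$ \citep{dk2020}. It is now polynomial, first for constant noise \citep{dk2025} and then for all noise levels \citep{cao2027}. For spherical Gaussian mixtures, \citet{liu2022} recover the means in polynomial time at separation $(\log m)^{1/2+c}$; see \citet{dk2025} and \citet{do2026} for polynomial-time density estimation. \citet{rv2017} show that recovering the \emph{means} at separation $o(\sqrt{\log m})$ takes superpolynomially many samples. Our obstruction is different, since polynomially many samples always suffice to make the loss small.

The closest antecedent of our algorithm is \citet{dk2020}. They introduced the strategy of computing an $m$-dimensional space from moments of order $2t$, covering the parameters consistent with it, and fitting weights on the cover. The exponent of their cover size is $O(t^2m^{1/t})$. We reduce it to $O(tm^{1/t})$, which is needed to meet the lower bound, by a short argument based on random tensor contractions. Such contractions were used for tensor decomposition by \citet{barak2015}. Our last step is greedy mixture fitting in the manner of \citet{libarron1999} and \citet{bhaskara2015}.

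\paragraph{Hardness of learning mixtures.}
General Gaussian mixtures are hard to learn, both for statistical queries \citep{dks2017} and under lattice assumptions \citep{bruna2021,gupte2022}. The hard instances are ``parallel pancakes'', whose covariances are squeezed along a secret direction. They do not belong to our model, in which every component has input covariance $I_d$. Related lower bounds are known for periodic neurons \citep{song2021} and for regression with a majority of adversarial outliers \citep{dkpps2021}. We take from this literature the idea of hiding a vector in a periodic pattern. We also use the exchange of dimension for modulus of \citet{blprs2013} and, to separate the gates, moment matching as in \citet{rv2017}. The new step is to build the periodic pattern out of linear experts while canceling the other traces of their common slope.

\section{Learning a Mixture of Experts}\label{sec:model}

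\subsection{Problem Statement}
Let $\vphi(\cdot\,;\bmu)$ be the density of $N(\bmu,I_d)$ and $\phi$ the standard normal density on $\R$. We allow each expert an intercept, so that the data $\bz=(\bx,y)$ have density
\begin{equation}\label{eq:truth}
p_*(\bz)=\sum_{\ell=1}^m\pi^*_\ell\,\vphi^*_\ell(\bz),\qquad
\vphi^*_\ell(\bz):=\vphi(\bx;\bmu^*_\ell)\,\phi(y-\bx^\top\btheta^*_\ell-b^*_\ell).
\end{equation}
The model of \citet{candocia2026} is the case $b^*_\ell=0$. Our algorithm handles intercepts, and our lower bounds hold without them. The gate separation is $\Delta:=\min_{\ell\ne j}\|\bmu^*_\ell-\bmu^*_j\|$.

\subsection{Loss}
The loss of a density $p$ is $\cL(p):=\KL(p_*\|p)$. Upper bounds are stated for $\cL$ and lower bounds for the total variation distance $\TV$. By Pinsker's inequality, $\cL(p)\ge2\TV(p_*,p)^2$, so both kinds of bound apply to both measures.

\subsection{Learners}
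A \emph{density estimator} receives independent samples from $p_*$ and returns a procedure that evaluates a density $p$. Its running time includes the time of one evaluation. Any method that returns the parameters of an MoE is a density estimator.

A \emph{statistical query (SQ) algorithm} with tolerance $\delta$ \citep{kearns1998} receives no samples. It adaptively chooses functions $\psi$ with $|\psi|\le1$ and is told $\E_{p_*}\psi$ up to an adversarial error of at most $\delta$. Its computation is unrestricted, and so is the representation of its output. This model covers population methods, such as gradient EM, whose expectations are evaluated to finite accuracy.

\section{Results}\label{sec:results}

\subsection{Assumptions}
We write $c,C>0$ for universal constants that may differ between occurrences. The algorithm needs only a bound on the size of the parameters.

\begin{assumption}[Bounded parameters]\label{ass:bounded}
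There are at most $m$ components, and $\|\bmu^*_\ell\|,\|\btheta^*_\ell\|,|b^*_\ell|\le B$ for all $\ell$. The numbers $m,B\ge2$ are known.
\end{assumption}

For a target loss $\varepsilon\in(0,1)$ we put $N:=mB/\varepsilon$. The lower bounds concern two classes in which $m$ controls every parameter. In both, $d\le m$, $B\le m$, and every mixing weight is at least $1/m$.
\begin{itemize}[nosep,leftmargin=*]
\item $\cC_m(\Delta)$ consists of such mixtures with no intercepts and gate separation at least $\Delta$.
\item $\cR_m$ consists of such mixtures with all $\bmu^*_\ell=0$. This is mixed linear regression with intercepts.
\end{itemize}

The conditional lower bounds use decision LWE with the following parameters. In dimension $n$, let $q$ be a prime in $[n^3,2n^3]$. The coordinates of the secret $\bsigma\in\Z^n$ and the errors $\omega$ are independent $N(0,n^2)$ variables rounded to integers. The task is to distinguish, with advantage $1/4$, samples $(\ba,\ip{\ba,\bsigma}+\omega\bmod q)$ with uniform $\ba\in\Z_q^n$ from uniform samples in $\Z_q^{n+1}$.

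\begin{assumption}[Hardness of LWE]\label{ass:lwe}
(a) No randomized polynomial-time algorithm solves this problem. (b) Every circuit that solves it has size $2^{\Omega(n)}$.
\end{assumption}

Part (a) holds unless worst-case lattice problems can be approximated within polynomial factors in quantum polynomial time \citep{regev2009,acps2009}. Part (b) says that the known exponential-time attacks are optimal up to the constant in the exponent.

\subsection{Initialization \& Algorithm}
Algorithm~\ref{alg:main} draws a large pool of random experts, which we call seeds, and then trains only the mixing weights. The seeds are guided by moments of the data through the identity
\begin{equation}\label{eq:tilt}
\int e^{\rho y}\,p_*(\bx,y)\,dy=\sum_\ell\pi^*_\ell Z_\ell\,\vphi(\bx;\bmu^*_\ell+\rho\,\btheta^*_\ell),\qquad Z_\ell:=\E_{\vphi^*_\ell}e^{\rho y}>0 .
\end{equation}
Weighting the samples by $e^{\rho y}$ thus gives a spherical Gaussian mixture with positive weights. If we locate its means accurately for $\rho=0$ and for one small value $\rho=\tau$, we obtain the gates, and we obtain the experts as difference quotients. The means are located by a randomized routine \textsc{Zoom} (Lemma~\ref{lem:zoom}). The constants $\tau,\eta,T$ are fixed in Appendix~\ref{sec:appA}.

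\begin{algorithm}[t]
\caption{Moment-guided random initialization with greedy weight updates}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $m$, $B$, target loss $\varepsilon$, order $t$. Set the pool size to $n=\lceil N^{Ctm^{1/t}}\rceil$.
\STATE \textbf{Moments:} for $\rho\in\{0,\tau\}$, weight the samples by $e^{\rho y}$. From second moments compute a basis $U_\rho$ of at most $m$ directions. From moments of $U_\rho^\top\bx$ up to order $2t$ compute a tensor subspace $V_\rho$ (Appendix~\ref{sec:moments}).
\FOR{$i=1$ to $n$}
\STATE $\bv\gets U_0\,\textsc{Zoom}(V_0)$ and $\bv'\gets U_\tau\,\textsc{Zoom}(V_\tau)$
\STATE let $\bmu_i$ and $\btheta_i$ be the projections of $\bv$ and $(\bv'-\bv)/\tau$ onto the ball of radius $B$
\STATE draw $b_i$ uniformly from $[-B,B]$ (set $b_i=0$ in the model without intercepts); call this component $\vphi_i$
\ENDFOR
\STATE \textbf{Weights:} draw a fresh sample and set $p\gets\vphi_1$
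\FOR{$T$ steps}
\STATE replace $p$ by the mixture $(p+\alpha\vphi_i)/(1+\alpha)$, $i\in[n]$, $\alpha\in\{0,\eta,2\eta,\dots,1\}$, of largest sample likelihood
\ENDFOR
\STATE \textbf{Output:} $p$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Initialization]\label{lem:init}
Let Assumption~\ref{ass:bounded} hold and let $1\le t\le\log_2m$. Lines 1--7 of Algorithm~\ref{alg:main} use $d^2N^{Ct}$ samples and time $d^CN^{Ctm^{1/t}}$. With probability at least $0.95$ there are seeds $i(1),\dots,i(m)$ such that $\bar p:=\sum_\ell\pi^*_\ell\vphi_{i(\ell)}$ satisfies $\cL(\bar p)\le\varepsilon/4$.
\end{lemma}

After this initialization the remaining problem is convex. For example, the population algorithm of \citet{candocia2026}, started from these seeds, has loss below $\varepsilon$ after its first weight update. We use greedy updates because they keep the output small.

\subsection{Main Results}

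\begin{theorem}[Learning without separation]\label{thm:upper}
Let Assumption~\ref{ass:bounded} hold, let $\varepsilon\in(0,1)$ and $N=mB/\varepsilon$, and let $1\le t\le\log_2m$ be an integer. Algorithm~\ref{alg:main} uses
\[
d^2N^{Ct}\ \text{samples}\qquad\text{and}\qquad d^CN^{Ctm^{1/t}}\ \text{time}.
\]
With probability at least $0.9$ it returns a mixture $p$ of $O(m/\varepsilon+m\log B)$ experts with $\cL(p)\le\varepsilon$. For $t=\lfloor\log_2m\rfloor$ the time is $d^CN^{C\log m}$. The samples can be replaced by statistical queries of tolerance $d^{-C}N^{-Ct}$.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $m$ be sufficiently large and let $1\le t\le c\log m$ be an integer. Consider a learner that achieves $\TV(p_*,p)\le10^{-4}$ with probability at least $2/3$ for every $p_*\in\cC_m\big(e^{-Ct}\sqrt{\log m}\big)$, or for every $p_*\in\cR_m$.
\begin{enumerate}[nosep,label=(\roman*)]
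\item If it is an SQ algorithm with tolerance $m^{-t}$, it makes at least $m^{c\,t\,m^{c/t}}$ queries.
\item Under Assumption~\ref{ass:lwe}(a), if $t$ is fixed and it is a density estimator that uses at most $m^t$ samples, its running time is not polynomial in $m$.
\item Under Assumption~\ref{ass:lwe}(b), if it is a density estimator that uses at most $m^t$ samples, its running time is at least $m^{\Omega(t\,m^{c/t}/\log(2t))}$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:tradeoff} compares the two theorems. Its last row follows by taking $t=\lfloor c\log m\rfloor$, since reading more than $m^t$ samples takes more than $m^t$ time.

\begin{table}[t]
\centering
\caption{The cost of reaching a small constant loss on $\cC_m(0)$ or $\cR_m$. For SQ algorithms the first column is the inverse tolerance, and the last entry bounds the larger of the inverse tolerance and the number of queries.}
\label{tab:tradeoff}
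\smallskip
\begin{tabular}{llll}
\toprule
Samples & Algorithm~\ref{alg:main} & SQ lower bound & Under Assumption~\ref{ass:lwe}(b)\\
\midrule
$m^{\Theta(1/\beta)}$, fixed small $\beta$ & $\exp(m^{\beta})$ & $\exp(m^{\Omega(\beta)})$ & $\exp(m^{\Omega(\beta)})$\\
$m^{\Theta(t)}$ & $m^{O(tm^{1/t})}$ & $m^{\Omega(tm^{c/t})}$ & $m^{\Omega(tm^{c/t}/\log(2t))}$\\
unrestricted & $m^{O(\log m)}$ & $m^{\Omega(\log m)}$ & $m^{\Omega(\log m/\log\log m)}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[Separation is necessary]\label{cor:sep}
Let Assumption~\ref{ass:lwe}(a) hold and let $\Delta_m=o(\sqrt{\log m})$. No polynomial-time density estimator achieves $\cL(p)\le10^{-8}$ with probability $2/3$ on all of $\cC_m(\Delta_m)$.
\end{corollary}

Indeed, such an estimator uses at most $m^t$ samples for a fixed $t$, and $\Delta_m\le e^{-Ct}\sqrt{\log m}$ for large $m$, contrary to Theorem~\ref{thm:lower}(ii). In the other direction, suppose that $\Delta\ge(\log m)^{1/2+c}$. The algorithm of \citet{liu2022} then finds the gate centers to inverse polynomial accuracy in polynomial time. With high probability, routing to the nearest center labels polynomially many fresh samples without error, and least squares in each cluster recovers the experts.

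\paragraph{Proof outline for the upper bound.}
By \eqref{eq:tilt}, moments of order $2t$ give a subspace $V$ of dimension at most $m$ that nearly contains $(1,\bv)^{\otimes t}$ for each tilted mean $\bv$ of non-negligible weight. The main step is to guess a vector from such a subspace.

\begin{lemma}[Decoding]\label{lem:decode}
Let $V\subset(\R^r)^{\otimes t}$ have dimension at most $m$. In time $(2r)^{Ct}$ one can draw a random vector $\hat\bu$ such that every unit vector $\bu$ with $\dist(\bu^{\otimes t},V)\le(120\sqrt r)^{-t}$ satisfies
\[
\Pr\big\{\|\hat\bu-\bu\|\le1/10\big\}\ge e^{-Ctm^{1/t}}.
\]
\end{lemma}

The proof contracts $V$ with random vectors, one mode at a time. At each step, either $\bu$ is close to an explicit space of dimension $O(m^{1/t})$, where it can be guessed, or a lucky contraction increases the share of the tensor power of $\bu$ by a factor larger than $m^{1/t}$. That share starts at $1/m$ or more and cannot exceed one, so the second case cannot occur $t$ times. Recentering and rescaling do not increase the dimension of $V$, so the lemma can be applied again at every scale.

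\begin{lemma}[Zooming]\label{lem:zoom}
Let $V\subset(\R^{r+1})^{\otimes t}$ have dimension at most $m$ and let $0<\gamma\le1\le R$. There is a randomized routine \textsc{Zoom}, with running time $(2r+2)^{Ct}\log(2R/\gamma)$, whose output $\hat\bv$ satisfies
\[
\Pr\big\{\|\hat\bv-\bv\|\le\gamma\big\}\ge(2R/\gamma)^{-Ctm^{1/t}}
\]
for every $\bv$ with $\|\bv\|\le R$ and $\dist\big((1,\bv)^{\otimes t},V\big)\le\big(\gamma/(480R\sqrt{r+1})\big)^t$.
\end{lemma}

Lemma~\ref{lem:init} follows by a coupon-collector argument. The greedy phase is controlled by the next inequality.

\begin{lemma}[Greedy step]\label{lem:greedy}
Let $\bar p$ be as in Lemma~\ref{lem:init}, let $p$ be a mixture of seeds, and suppose $X:=\cL(p)-\cL(\bar p)>0$. Some candidate in line 10 of Algorithm~\ref{alg:main} lowers $\cL$ by at least $\min\{X,X^2\}/(3m)-\eta$.
\end{lemma}

\paragraph{Proof outline for the lower bounds.}
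Take many experts with a common secret slope $\btheta$, spread their intercepts $b$ over a long interval, and let their weights oscillate like $\sin b$. An input coordinate with a large mean can play the role of the intercept. The conditional density of $y$ is then a wide plateau carrying a ripple $\sin(y-\bx^\top\btheta)$. The ripple shows $\bx^\top\btheta$ only modulo its period, as an LWE sample does.

The plateau, however, reveals $\btheta$ in two ways. Its edges move with $\bx^\top\btheta$, so we let the slope fade smoothly to zero before the edges are reached. After that, the plateau depends on the slopes almost only through their moments of order below $k$. We cancel the dependence of those moments on $\btheta$ with at most $\binom{D+k}{k}$ decoy slopes, where $D$ is the dimension of $\btheta$. The count of decoys must be polynomial in $m$, which allows $D\approx km^{c/k}$. This is the origin of \eqref{eq:tradeoff}. In the following statement $\T=\R/\Z$ and $\ee(u)=e^{2\pi\ii u}$.

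\begin{lemma}[Hard family]\label{lem:hard}
There is a universal integer $C_0\ge4$ with the following property. Let $k,D\ge1$ and let $M$ be a sufficiently large integer with $2^k\binom{D+k}{k}\le M$. There are mixtures
\[
p_{\bs,\kappa}\in\cC_{M^{C_0}}\big(2^{-k-10}\sqrt{\log M}\big),\qquad \bs\in\{-M,\dots,M\}^D,\quad\kappa\in[0,1],
\]
and a randomized map from $\bu\in\T^D$ to pairs $(\bz,\chi)$, with $\chi\in\mathbb C$ and $|\chi|\le1$, that does not depend on $(\bs,\kappa)$. With $p_0:=p_{0,0}$ they satisfy:
\begin{enumerate}[nosep]
\item if $\bu$ is uniform and $|\psi|\le1$, then
$\big|\E_{p_{\bs,\kappa}}\psi-\E\big[\psi(\bz)\big(1+\kappa\im(\chi\,\ee(-\ip{\bs,\bu}))\big)\big]\big|\le CM^{-k}$;
\item $\TV(p_{\bs,\kappa},p_0)\ge10^{-3}$ whenever $\kappa\ge1/2$;
\item the map can be run, and $p_0$ can be sampled and evaluated, in time $\poly(M)$.
\end{enumerate}
The same holds with mixtures in $\cR_{M^{C_0}}$.
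\end{lemma}

By item 1, a query sees the secret $\bs$ only through one Fourier coefficient of a bounded function on the torus, and Parseval's identity gives the SQ bound. The same item turns LWE samples into samples from $p_{\bs,\kappa}$ by rejection.

\section{Conclusion and Future Work}\label{sec:conclusion}

Gaussian-gated mixtures of $m$ linear experts can be learned without separation in time $m^{O(\log m)}$, and with fewer samples at the cost given in \eqref{eq:tradeoff}. This is optimal for statistical queries and nearly optimal under exponential hardness of LWE. Any polynomial-time guarantee for likelihood training of this model must therefore make a structural assumption. If that assumption is gate separation, it cannot be weaker than $\sqrt{\log m}$.

Two questions seem natural. Can gradient EM with a simple initialization succeed near that separation? And what is the complexity when the parameters are exponentially large, so that $B$ should enter only through $\log B$?

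\paragraph{Limitations.}
The lower bounds are worst-case and use experts of polynomially large norm. They concern the likelihood objective and say nothing about estimating only $\E[y\mid\bx]$. The LWE bounds require a hypothesis whose density can be evaluated, and lose a factor $\log(2t)$ in the exponent. No lower bound here covers population algorithms with exact expectations. Algorithm~\ref{alg:main} is not gradient EM, it returns more than $m$ experts, and its constants are too large for practical use.

\begin{thebibliography}{99}\small
\bibitem[Applebaum et~al.(2009)]{acps2009} B.~Applebaum, D.~Cash, C.~Peikert, and A.~Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. \emph{CRYPTO}, 2009.
\bibitem[Barak et~al.(2015)]{barak2015} B.~Barak, J.~Kelner, and D.~Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. \emph{STOC}, 2015.
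\bibitem[Bhaskara et~al.(2015)]{bhaskara2015} A.~Bhaskara, A.~T. Suresh, and M.~Zadimoghaddam. Sparse solutions to nonnegative linear systems and applications. arXiv:1501.01689, 2015.
\bibitem[Brakerski et~al.(2013)]{blprs2013} Z.~Brakerski, A.~Langlois, C.~Peikert, O.~Regev, and D.~Stehl\'e. Classical hardness of learning with errors. \emph{STOC}, 2013.
\bibitem[Bruna et~al.(2021)]{bruna2021} J.~Bruna, O.~Regev, M.~J. Song, and Y.~Tang. Continuous LWE. \emph{STOC}, 2021.
\bibitem[Candocia et~al.(2026)]{candocia2026} A.~Candocia, A.~Varma, and M.~Davenport. Provably learning mixtures of linear experts. arXiv:2611.05184, 2026.
\bibitem[Cao et~al.(2027)]{cao2027} Y.~Cao, H.~Qi, and H.~Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967, 2027.
\bibitem[Chen et~al.(2020)]{chen2020} S.~Chen, J.~Li, and Z.~Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. \emph{STOC}, 2020.
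\bibitem[Chen et~al.(2022)]{chen2022} Z.~Chen, Y.~Deng, Y.~Wu, Q.~Gu, and Y.~Li. Towards understanding the mixture-of-experts layer in deep learning. \emph{NeurIPS}, 2022.
\bibitem[Diakonikolas and Kane(2020)]{dk2020} I.~Diakonikolas and D.~M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. \emph{FOCS}, 2020.
\bibitem[Diakonikolas and Kane(2025)]{dk2025} I.~Diakonikolas and D.~M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. \emph{FOCS}, 2025.
\bibitem[Diakonikolas et~al.(2017)]{dks2017} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem[Diakonikolas et~al.(2021)]{dkpps2021} I.~Diakonikolas, D.~M. Kane, A.~Pensia, T.~Pittas, and A.~Stewart. Statistical query lower bounds for list-decodable linear regression. \emph{NeurIPS}, 2021.
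\bibitem[Do and Dao(2026)]{do2026} Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.
\bibitem[Gupte et~al.(2022)]{gupte2022} A.~Gupte, N.~Vafa, and V.~Vaikuntanathan. Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. \emph{FOCS}, 2022.
\bibitem[Jacobs et~al.(1991)]{jacobs1991} R.~Jacobs, M.~Jordan, S.~Nowlan, and G.~Hinton. Adaptive mixtures of local experts. \emph{Neural Computation}, 3(1), 1991.
\bibitem[Jordan and Jacobs(1994)]{jordan1994} M.~Jordan and R.~Jacobs. Hierarchical mixtures of experts and the EM algorithm. \emph{Neural Computation}, 6(2), 1994.
\bibitem[Kawata et~al.(2025)]{kawata2025} R.~Kawata, K.~Matsutani, Y.~Kinoshita, N.~Nishikawa, and T.~Suzuki. Mixture of experts provably detect and learn the latent cluster structure in gradient-based learning. arXiv:2506.01656, 2025.
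\bibitem[Kearns(1998)]{kearns1998} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45(6), 1998.
\bibitem[Li and Barron(1999)]{libarron1999} J.~Q. Li and A.~R. Barron. Mixture density estimation. \emph{NeurIPS}, 1999.
\bibitem[Li and Liang(2018)]{li2018} Y.~Li and Y.~Liang. Learning mixtures of linear regressions with nearly optimal complexity. \emph{COLT}, 2018.
\bibitem[Liu and Li(2022)]{liu2022} A.~Liu and J.~Li. Clustering mixtures with almost optimal separation in polynomial time. \emph{STOC}, 2022.
\bibitem[Makkuva et~al.(2019)]{makkuva2019} A.~Makkuva, P.~Viswanath, S.~Kannan, and S.~Oh. Breaking the gridlock in mixture-of-experts: consistent and efficient algorithms. \emph{ICML}, 2019.
\bibitem[Moitra and Valiant(2010)]{moitra2010} A.~Moitra and G.~Valiant. Settling the polynomial learnability of mixtures of Gaussians. \emph{FOCS}, 2010.
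\bibitem[Nguyen et~al.(2024)]{nguyen2024} H.~Nguyen, T.~Nguyen, K.~Nguyen, and N.~Ho. Towards convergence rates for parameter estimation in Gaussian-gated mixture of experts. \emph{AISTATS}, 2024.
\bibitem[Regev(2009)]{regev2009} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{Journal of the ACM}, 56(6), 2009.
\bibitem[Regev and Vijayaraghavan(2017)]{rv2017} O.~Regev and A.~Vijayaraghavan. On learning mixtures of well-separated Gaussians. \emph{FOCS}, 2017.
\bibitem[Shazeer et~al.(2017)]{shazeer2017} N.~Shazeer, A.~Mirhoseini, K.~Maziarz, A.~Davis, Q.~Le, G.~Hinton, and J.~Dean. Outrageously large neural networks: the sparsely-gated mixture-of-experts layer. \emph{ICLR}, 2017.
\bibitem[Song et~al.(2021)]{song2021} M.~J. Song, I.~Zadik, and J.~Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.
\bibitem[Zhang et~al.(2026)]{zhang2026} Y.~Zhang, M.~Zhou, W.~Xu, M.~Fazel, and S.~S. Du. Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions? arXiv:2610.07551, 2026.
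\bibitem[Zhou et~al.(2025)]{zhou2025} M.~Zhou, W.~Xu, M.~Fazel, and S.~S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584, 2025.
\end{thebibliography}

\appendix

\section{Notation, Constants, and Preliminaries}\label{sec:appA}

\subsection{Notation}
Tensors carry the Euclidean norm of their entries, and $F(\bg_1,\dots,\bg_j,\cdot)$ is the contraction of the first $j$ modes of $F$ with $\bg_1,\dots,\bg_j$. For functions, $\|\cdot\|_1$ is the $L^1$ norm. Auxiliary letters are local to the subsection or construction that introduces them.

The upper bound counts real arithmetic operations and treats eigendecomposition and Gaussian sampling as polynomial-time primitives. In the LWE bounds the learner is an ordinary algorithm that reads its samples to finite precision. We describe the reduction over the reals, as is customary. It samples only from explicit one-dimensional laws and evaluates explicit functions, so it can be carried out with overhead polynomial in the number of bits required.

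\subsection{Constants}
The algorithm uses
\begin{gather*}
L_0:=12B^4,\qquad \pi_0:=\frac{\varepsilon}{8mL_0},\qquad \tau:=\frac1{4B^2},\qquad \gamma:=\frac{c\sqrt\varepsilon}{B^3},\\
\eta:=\frac1{\lceil72m/\varepsilon^2\rceil},\qquad T:=\lceil6m\log L_0\rceil+\lceil12m/\varepsilon\rceil .
\end{gather*}
Each of these lies between $N^{-C}$ and $N^C$. Component $\ell$ is \emph{heavy} if $\pi^*_\ell\ge\pi_0$. A component is \emph{admissible} if its parameters obey the bounds of Assumption~\ref{ass:bounded}; all seeds are admissible. The KL divergence from the component $(\bmu,\btheta,b)$ to the component $(\bmu',\btheta',b')$ equals
\begin{equation}\label{eq:klcomp}
\tfrac12\|\bmu-\bmu'\|^2+\tfrac12\|\btheta-\btheta'\|^2+\tfrac12\big(\bmu^\top(\btheta-\btheta')+b-b'\big)^2,
\end{equation}
which is at most $L_0$ when both are admissible.

\subsection{Estimating the loss}
\begin{lemma}\label{lem:conc}
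Let $\mathcal F$ be a finite set of mixtures, each with at most $T+1$ admissible components. Given $N^C\log(2|\mathcal F|)$ samples, with probability at least $0.99$ the sample mean of $\log(p_*/p)$ is within $\eta$ of $\cL(p)$ for every $p\in\mathcal F$.
\end{lemma}
\begin{proof}
The log-ratio of two admissible components is the sum of a constant of size at most $B^2$, a linear form $\ip{\bx,\bmu-\bmu'}$, and half the difference of two squared residuals. Under any true component, the linear form and the residuals are Gaussian with mean and standard deviation $O(B^2)$. The log-ratio therefore has subexponential norm $O(B^4)$ under $p_*$. Now $|\log(p_*/p)|$ is at most the largest of $m(T+1)$ such log-ratios in absolute value, so its subexponential norm is at most $N^C$. Bernstein's inequality and a union bound finish the proof.
\end{proof}

\section{Initialization and the Upper Bound}\label{sec:appB}

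\subsection{Decoding: proof of Lemma~\ref{lem:decode}}

\emph{The procedure.} Put $K:=32000\,m^{1/t}$ and let $(F_a)$ be an orthonormal basis of $V$. For $j=0,\dots,t-1$, given $\bg_1,\dots,\bg_j$, define a positive semidefinite $r\times r$ matrix $A_j$ by
\[
\bv^\top A_j\bv=\sum_a\|F_a(\bg_1,\dots,\bg_j,\bv,\cdot)\|^2 .
\]
For $0\le j\le t$ put $Q_j:=\sum_a\|F_a(\bg_1,\dots,\bg_j,\cdot)\|^2$. Then $Q_0\le m$, $\tr A_j=Q_j$ and $Q_{j+1}=\bg_{j+1}^\top A_j\bg_{j+1}$. Let $E_j$ be spanned by the eigenvectors of $A_j$ with eigenvalue larger than $Q_j/K$, so that $\dim E_j\le K$. Draw $\bg_{j+1}$ from the standard Gaussian law on $E_j^\perp$. At the end, choose $j\in\{0,\dots,t-1\}$ uniformly and output a uniform point $\hat\bu$ of the unit ball of $E_j$.

\emph{One step.} Fix $\bu$ as in the lemma and call $j$ \emph{good} if $\dist(\bu,E_j)\le1/20$. Suppose $j$ is not good. Let $\bw$ be the unit vector along the projection of $\bu$ onto $E_j^\perp$, and write $\bg_{j+1}=\zeta\bw+\bg'$ with $\bg'\perp\bw$. Call the draw \emph{lucky} if
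\[
\sqrt K\le\zeta\le2\sqrt K,\qquad \bg'^\top A_j\bg'\le4Q_j,\qquad\|\bg'\|^2\le4r .
\]
The first event has probability at least $\sqrt K\phi(2\sqrt K)\ge e^{-2K}$. The other two are independent of it, and by Markov's inequality they hold together with probability at least $1/2$. So the draw is lucky with conditional probability at least $e^{-3K}$. Since $\bw^\top A_j\bw\le Q_j/K$, a lucky draw satisfies
\begin{equation}\label{eq:lucky}
\begin{gathered}
Q_{j+1}\le2\zeta^2Q_j/K+8Q_j\le16Q_j,\qquad \ip{\bg_{j+1},\bu}\ge\sqrt K/20,\\
\|\bg_{j+1}\|\le\sqrt{8Kr}\le60\sqrt r\,\ip{\bg_{j+1},\bu}.
\end{gathered}
\end{equation}

\emph{A good index exists.} With probability at least $e^{-3Kt}$, every $j$ is good or is followed by a lucky draw. Suppose that this happens and that no $j$ is good. Put $G:=\bg_1\otimes\dots\otimes\bg_t$ and let $P_V$ be the projection onto $V$. By \eqref{eq:lucky}, $\|P_VG\|^2=Q_t\le16^tm$. On the other hand,
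\[
\|P_VG\|\ge\ip{G,P_V\bu^{\otimes t}}\ge\prod_j\ip{\bg_j,\bu}-(120\sqrt r)^{-t}\prod_j\|\bg_j\|\ge\tfrac12\big(\sqrt K/20\big)^t .
\]
Together these give $(K/6400)^t\le4m$, that is, $5^tm\le4m$, which is false. Hence some index is good with probability at least $e^{-3Kt}$.

\emph{The guess.} A good index, if there is one, is chosen with probability at least $1/t$. Let $\bu'$ be the projection of $\bu$ onto that $E_j$. Shrinking the unit ball of $E_j$ toward $\bu'$ by the factor $1/40$ gives a subset of the ball, of relative volume at least $40^{-K}$, whose points are within $1/20$ of $\bu'$. Therefore $\|\hat\bu-\bu\|\le1/10$ with probability at least $e^{-3Kt}40^{-K}/t\ge e^{-Ctm^{1/t}}$. \qed

\subsection{Zooming: proof of Lemma~\ref{lem:zoom}}

The routine keeps a center $\bm c$ and a radius $\varrho$, initially $0$ and $R$. While $\varrho>\gamma$, it forms the linear map
\[
A(w_0,\bw):=\big(w_0,(\bw-w_0\bm c)/\varrho\big)
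\]
on $\R^{r+1}$ and applies Lemma~\ref{lem:decode} to $A^{\otimes t}V$, obtaining $\hat\bu=(\hat u_0,\hat\bu_1)$. It then replaces $\bm c$ by $\bm c+\varrho\,\hat\bu_1/\hat u_0$ (leaving it unchanged if $\hat u_0=0$) and halves $\varrho$. It returns the final center after at most $\log_2(2R/\gamma)$ rounds.

Suppose that $\|\bv-\bm c\|\le\varrho$ at the start of a round. Then $\|\bm c\|\le2R$, and so $\|A\|_{\mathrm{op}}\le4R/\gamma$. We have $A(1,\bv)=(1,\bw)$ with $\bw=(\bv-\bm c)/\varrho$ and $\|\bw\|\le1$. Let $\bu=(u_0,\bu_1)$ be the normalization of $(1,\bw)$. Then $u_0\ge1/\sqrt2$ and
\[
\dist(\bu^{\otimes t},A^{\otimes t}V)\le(4R/\gamma)^t\dist\big((1,\bv)^{\otimes t},V\big)\le(120\sqrt{r+1})^{-t}.
\]
By Lemma~\ref{lem:decode}, $\|\hat\bu-\bu\|\le1/10$ with conditional probability at least $e^{-Ctm^{1/t}}$. In that case
\[
\Big\|\frac{\hat\bu_1}{\hat u_0}-\bw\Big\|=\frac{\|(\hat\bu_1-\bu_1)-(\hat u_0-u_0)\bw\|}{\hat u_0}\le\frac{0.2}{0.6}<\frac12,
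\]
so $\|\bv-\bm c\|\le\varrho$ also holds after the round. Multiplying over the rounds proves the lemma. \qed

\subsection{The moment subspaces}\label{sec:moments}

\begin{lemma}\label{lem:subspace}
Let $\rho\in\{0,\tau\}$, $j\ge1$ and $\delta\in(0,1)$, and let $U\in\R^{d\times r}$ have orthonormal columns. Put $\bw_\ell:=(1,U^\top(\bmu^*_\ell+\rho\btheta^*_\ell))$. From $(CjB^2(r+1))^{2j}/(\pi_0^2\delta^4)$ samples one can compute, in time polynomial in $d$ and the sample size, a subspace $V$ of dimension at most $m$ such that, with probability at least $0.99$, $\dist(\bw_\ell^{\otimes j},V)\le\delta$ for every heavy $\ell$.
\end{lemma}
\begin{proof}
Identity \eqref{eq:tilt} follows by integrating out $y$ and completing the square in $\bx$. Under $\vphi^*_\ell$, the response is Gaussian with absolute mean and variance at most $2B^2$. Hence $Z_\ell\ge1/2$ and $\E e^{4\rho y}\le e^3$.

Draw an independent $\bg\sim N(0,I_r)$ and put $\bm\xi:=(1,U^\top\bx+\ii\bg)$. If $\bg'$ is another standard Gaussian vector, the law of $\bg'+\ii\bg$ is invariant under multiplication by unit complex numbers, so $\E P(\bv+\bg'+\ii\bg)=P(\bv)$ for every polynomial $P$. Combined with \eqref{eq:tilt}, this gives
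\[
\Sigma:=\E\Big[e^{\rho y}\re\big(\bm\xi^{\otimes j}(\bm\xi^{\otimes j})^\top\big)\Big]=\sum_\ell\pi^*_\ell Z_\ell\,\bw_\ell^{\otimes j}(\bw_\ell^{\otimes j})^\top .
\]
This matrix is positive semidefinite of rank at most $m$. Each coordinate of $\bm\xi$ has $L^{8j}$ norm at most $CB\sqrt j$. By H\"older's inequality, each of the $(r+1)^{2j}$ entries of the random matrix has second moment at most $(CjB^2)^{2j}$. By Markov's inequality, its sample mean $\hat\Sigma$ satisfies $\|\hat\Sigma-\Sigma\|_F\le\pi_0\delta^2/4$ with probability at least $0.99$.

Let $V$ be spanned by the top $m$ eigenvectors of $\hat\Sigma$, or be the whole space if its dimension is at most $m$. By Weyl's inequality the remaining eigenvalues are at most $\pi_0\delta^2/4$. For a unit tensor $F\perp V$ and a heavy $\ell$ we obtain
$\frac{\pi_0}2\ip{F,\bw_\ell^{\otimes j}}^2\le F^\top\Sigma F\le\frac{\pi_0}{2}\delta^2$.
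\end{proof}

Line 2 of Algorithm~\ref{alg:main} applies this lemma twice for each $\rho$, on fresh samples. The first application has $U=I_d$, $j=1$ and $\delta=\gamma$. We delete the first coordinate from the resulting subspace and let $U_\rho$ be an orthonormal basis of what remains. It has $r\le m$ columns, and every heavy $\bmu^*_\ell+\rho\btheta^*_\ell$ is within $\gamma$ of its range. The second application has $U=U_\rho$, $j=t$ and $\delta=(\gamma/(960B\sqrt{r+1}))^t\ge N^{-Ct}$, and it produces $V_\rho$. The routine \textsc{Zoom} is run with $R=2B$ and accuracy $\gamma$.

\subsection{Initialization: proof of Lemma~\ref{lem:init}}

The four applications of Lemma~\ref{lem:subspace} use $d^2N^{Ct}$ samples and all succeed with probability at least $0.96$. Condition on this and fix a heavy $\ell$. The tilted means have norm at most $2B$, so Lemma~\ref{lem:zoom} applies to their coordinates in the bases $U_\rho$. The two calls to \textsc{Zoom} and the choice of $b_i$ are independent. Thus, with probability at least $N^{-Ctm^{1/t}}$, a given seed has
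\[
\|\bv-\bmu^*_\ell\|\le2\gamma,\qquad\|\bv'-\bmu^*_\ell-\tau\btheta^*_\ell\|\le2\gamma,\qquad|b_i-b^*_\ell|\le\gamma .
\]
Projection onto a ball containing the truth does not increase the error, so $\|\bmu_i-\bmu^*_\ell\|\le2\gamma$ and $\|\btheta_i-\btheta^*_\ell\|\le16B^2\gamma$. By \eqref{eq:klcomp}, $\KL(\vphi^*_\ell\|\vphi_i)\le CB^6\gamma^2\le\varepsilon/8$.

If the constant in the definition of $n$ is large enough, then with probability at least $0.99$ every heavy $\ell$ has such a seed $i(\ell)$. Put $i(\ell)=1$ for the other components. Joint convexity of the KL divergence gives $\cL(\bar p)\le\varepsilon/8+m\pi_0L_0=\varepsilon/4$. Each seed takes time $dN^{Ct}$, which gives the time bound. \qed

\subsection{The greedy phase: proofs of Lemma~\ref{lem:greedy} and Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Put $a:=1-e^{-X}$, let $\alpha_\ell$ be $a\pi^*_\ell$ rounded up to a multiple of $\eta$, and let $p_\ell:=(p+\alpha_\ell\vphi_{i(\ell)})/(1+\alpha_\ell)$. Since $\prod_\ell(1+u_\ell)\ge1+\sum_\ell u_\ell$ for $u_\ell\ge0$,
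\begin{align*}
\sum_{\ell=1}^m\big(\cL(p)-\cL(p_\ell)\big)
&=\E_{p_*}\sum_\ell\log\Big(1+\frac{\alpha_\ell\vphi_{i(\ell)}}p\Big)-\sum_\ell\log(1+\alpha_\ell)\\
&\ge\E_{p_*}\log\Big(1+\frac{a\bar p}p\Big)-a-m\eta .
\end{align*}
The function $u\mapsto\log(1+ae^u)$ is convex and $\E_{p_*}\log(\bar p/p)=X$. By Jensen's inequality the last expectation is at least $\log(1+ae^X)=X$. Finally $X-a=X-1+e^{-X}\ge\min\{X,X^2\}/3$, and the largest of the $m$ terms is at least their average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on the seeds and on the event of Lemma~\ref{lem:init}. Let $\mathcal F$ be the set of mixtures reachable in $T$ greedy steps. Then $\log|\mathcal F|\le T\log(2n/\eta)\le N^C$, so Lemma~\ref{lem:conc} applies with $N^C$ samples. Maximizing the sample likelihood is the same as minimizing the sample mean of $\log(p_*/p)$. On the event of Lemma~\ref{lem:conc}, each step therefore picks a candidate whose loss is within $2\eta$ of the best.

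Let $X_j$ be the value of $\cL(p)-\cL(\bar p)$ after $j$ steps, so $X_0\le L_0$. Because $\alpha=0$ is allowed, $X_{j+1}\le X_j+2\eta$. If $X_j\ge\varepsilon/2$, then Lemma~\ref{lem:greedy} and $3\eta\le\varepsilon^2/(24m)$ give
\[
X_{j+1}\le X_j-\frac{\min\{X_j,X_j^2\}}{6m}.
\]
Thus $X_j\le1$ within $\lceil6m\log L_0\rceil$ steps. After that, $1/X_j$ grows by at least $1/(6m)$ per step until $X_j\le\varepsilon/2$, which takes at most $\lceil12m/\varepsilon\rceil$ further steps. From then on $X_j\le\varepsilon/2+2\eta$. Hence the output has $\cL(p)\le\varepsilon$, and it has at most $T+1$ experts. The greedy phase takes time $ndN^C$, and the total failure probability is at most $0.06$.

The data are used only to estimate means of functions with second moment at most $N^{Ct}$, to accuracy $d^{-C}N^{-Ct}$. (The auxiliary vector $\bg$ of Lemma~\ref{lem:subspace} can be averaged out inside the function.) Truncating a function with second moment $v$ at level $v/\delta$ changes its mean by at most $\delta$. So statistical queries of tolerance $d^{-C}N^{-Ct}$ suffice.
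\end{proof}

\section{The Hard Family}\label{sec:appC}

This appendix proves Lemma~\ref{lem:hard}. We first build the family with identical gates, and separate them in Appendix~\ref{sec:gates}. Put
\[
L:=M^5,\qquad W:=M^9,\qquad R:=\frac{W}{2k+4},\qquad\btheta:=2\pi M\bs .
\]
The hypothesis of the lemma gives $k\le\log_2M$ and $D\le M$. All $O(\cdot)$ terms hide universal constants, and $o(1)$ refers to $M\to\infty$.

\subsection{Construction}

\paragraph{Slopes.}
Let $\mathcal A$ be the set of multi-indices $\beta\in\Z_{\ge0}^D$ with $|\beta|<k$, and let $K:=|\mathcal A|$, so that $2^kK\le M$.

\begin{lemma}[Decoys]\label{lem:decoy}
There are weights $w_\beta(\bs)\ge1/(4K)$, with $w_\beta(0)=1/(2K)$, such that
\[
G_{\bs}:=\tfrac12\delta_{\btheta}+\sum_{\beta\in\mathcal A}w_\beta(\bs)\,\delta_{L\beta}
\]
is a probability measure whose moments of degree less than $k$ do not depend on $\bs$. Every atom has $\ell_1$ norm at most $M^6$.
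\end{lemma}
\begin{proof}
Let $\partial_L^\alpha$ be the mixed forward difference of order $\alpha$ with step $L$. For a polynomial $P$ of degree less than $k$, Newton's formula reads
\[
P(\btheta)=\sum_{\alpha\in\mathcal A}\prod_{j=1}^D\binom{\theta_j/L}{\alpha_j}\;\partial_L^\alpha P(0).
\]
For $|u|\le1$ and $i\ge1$ we have $|\binom ui|\le|u|$. Also, $\partial_L^\alpha P(0)$ is a combination of values $P(L\beta)$, $\beta\in\mathcal A$, whose coefficients have absolute sum $2^{|\alpha|}$. Hence $P(\btheta)-P(0)=\sum_\beta c_\beta P(L\beta)$, where the $c_\beta$ do not depend on $P$, vanish when $\bs=0$, and satisfy
\[
\sum_\beta|c_\beta|\le2^kK\|\btheta\|_\infty/L\le7M^{-2}\le1/(2K).
\]
Put $w_\beta:=\frac12(1/K-c_\beta)$. Then $\int P\,dG_{\bs}=\frac12P(0)+\frac1{2K}\sum_\beta P(L\beta)$ for all such $P$, including $P=1$. The norm bound follows from $\|\btheta\|_1\le7M^3$ and $\|L\beta\|_1\le kM^5$.
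\end{proof}

\paragraph{Two cutoff functions.}
If a function is convolved with the uniform density on an interval of length $l$, the derivative of the result is bounded by $2/l$ times the supremum of the function. We use this fact twice.

Let $f$ be the indicator of $[-\frac32W,\frac32W]$ convolved with $k+2$ centered uniform densities of length $W/(k+2)$. Then $f$ is $C^{k+1}$, equals $1$ on $[-W,W]$, vanishes outside $[-2W,2W]$, and satisfies
\begin{equation}\label{eq:f}
\|f^{(i)}\|_\infty\le R^{-i}\qquad(0\le i\le k+1).
\end{equation}

Let $\Lambda$ be $W/2$ times the density of a sum of independent variables, two uniform on $[-\frac W4,\frac W4]$ and $2k$ uniform on $[-\frac W{4k},\frac W{4k}]$. Then $\Lambda$ is even, nonnegative and supported on $[-W,W]$, with $\int\Lambda=W/2$ and $\|\Lambda^{(i)}\|_\infty\le1$ for $0\le i\le k$. By Fourier inversion, with $\sinc u=(\sin u)/u$,
\begin{equation}\label{eq:nu}
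\Lambda(b)=\int\cos(\xi b)\,\nu(\xi)\,d\xi,\qquad
\nu(\xi):=\frac W{4\pi}\sinc^2\Big(\frac{W\xi}4\Big)\sinc^{2k}\Big(\frac{W\xi}{4k}\Big)\ge0 .
\end{equation}
We have $\int\nu=\Lambda(0)=\max\Lambda\in[\frac14,1]$. Since $\frac W{4\pi}\sinc^2(W\xi/4)$ integrates to one,
\begin{equation}\label{eq:nutail}
\int_{|\xi|>1/4}\nu\le(16k/W)^{2k}\le M^{-k}.
\end{equation}

\paragraph{Intercepts.}
Divide $[-3W,3W]$ into cells of length $1/M$ and place the $k$-point Gauss--Legendre rule in each. This gives a symmetric probability vector $(q_b)$ on a finite set of nodes $b$. On each cell it has the same mass as the uniform law and the same moments of degree less than $k$. The relative weight of a node in its cell is $1/\sum_{j<k}(2j+1)P_j^2$, where the Legendre polynomials $P_j$ of the cell are evaluated at the node. Since $|P_j|\le1$, we have $q_b\ge1/(6WMk^2)$.

\paragraph{The mixture.}
The input is $(x_0,\bx)$, where $x_0\sim N(W,1)$ and $\bx\sim N(0,I_D)$ are independent, in every component. There is one component for each node $b$ and each of the $K+1$ slopes $\bzeta$ listed in $G_{\bs}$. Its expert is the vector $(b/W,f(b)\bzeta)$, with no intercept. Writing $\lambda:=x_0/W$, its response is
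\[
y=\lambda b+f(b)\,\bx^\top\bzeta+\epsilon .
\]
The component has weight
\[
\tfrac12q_b\big(1+\tfrac\kappa2\Lambda(b)\sin b\big)\quad\text{for the slope }\btheta,\qquad\quad q_b\,w_\beta(\bs)\quad\text{for the slope }L\beta .
\]
The weights sum to one because $\Lambda(b)\sin b$ is odd. Each is at least $q_b/(4K)\ge M^{-12}$, so there are at most $M^{12}$ components. All parameters have norm at most $M^{10}$. We call this mixture $p_{\bs,\kappa}$.

For the class $\cR$, delete the coordinate $x_0$ and use $b$ as the intercept. Everything in Appendices~\ref{sec:ripple} and~\ref{sec:map} then holds with $\lambda=1$, and Appendix~\ref{sec:gates} is not needed.

\subsection{Only the ripple depends on the secret}\label{sec:ripple}

Let $\cE:=\{|x_0-W|\le M,\ \|\bx\|_\infty\le M\}$. Its complement has probability at most $2(D+1)e^{-M^2/2}\le M^{-k}$. Throughout this subsection we fix an input in $\cE$. Then $|\lambda-1|\le M^{-8}$, and $|\bx^\top\bzeta|\le M^7$ for every slope. For $|v|\le M^7$ put $h_v(b):=\lambda b+vf(b)$, and define the plateau and the ripple by
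\[
H(y,v):=\frac1{6W}\int_{-3W}^{3W}\phi\big(y-h_v(b)\big)\,db,\qquad
\Psi(r):=\frac1{24W}\int\Lambda(b)\sin(b)\,\phi(r-\lambda b)\,db .
\]

\begin{lemma}[Quadrature]\label{lem:quad}
Up to an error $O(M^{-k})$ in $L^1(dy)$,
\[
p_{\bs,\kappa}(y\mid x_0,\bx)=\int H(y,\bx^\top\bzeta)\,dG_{\bs}(\bzeta)+\kappa\,\Psi(y-\bx^\top\btheta).
\]
\end{lemma}
\begin{proof}
Since $f=1$ on the support of $\Lambda$, the right-hand side is what the left-hand side becomes when $(q_b)$ is replaced by the uniform law on $[-3W,3W]$. It suffices to bound the effect of this replacement on the $L^1(dy)$-valued function $F(b):=w(b)\,\phi(\cdot-h_v(b))$, where $w=1$ or $w=1+\frac\kappa2\Lambda\sin$. By Taylor's theorem on each cell, the effect is at most $2M^{-k}\sup_b\|F^{(k)}(b)\|_1/k!$. Multiplying and composing the Taylor expansions at $b$ gives
\[
\frac{\|F^{(k)}(b)\|_1}{k!}\le\Big(\sum_{i=0}^k\frac{|w^{(i)}(b)|}{i!}\Big)\sum_{j=0}^k\frac{\|\phi^{(j)}\|_1}{j!}\Big(\sum_{i=1}^k\frac{|h_v^{(i)}(b)|}{i!}\Big)^j .
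\]
Here $|w^{(i)}|\le2^{i+1}$, and the innermost sum is at most $3$ by \eqref{eq:f}. Moreover $\|\phi^{(j)}\|_1\le\sqrt{j!}$, because $\phi^{(j)}/\phi$ is a Hermite polynomial with second moment $j!$ under $\phi$. The right-hand side is thus at most $2e^2\sum_j3^j/\sqrt{j!}=O(1)$.
\end{proof}

\begin{lemma}[Masking]\label{lem:mask}
$\big\|\int H(\cdot,\bx^\top\bzeta)\,d(G_{\bs}-G_0)(\bzeta)\big\|_1\le2M^{-k}$.
\end{lemma}
\begin{proof}
Fix $|v|\le M^7$ and write $h=h_v$, so that $h'\ge1/2$. We have
\[
\partial_v^kH(y,v)=\frac{(-1)^k}{6W}\int f(b)^k\,\phi^{(k)}\big(y-h(b)\big)\,db .
\]
Put $\mathcal Dg:=(g/h')'$. For $g$ supported in $[-2W,2W]$, integration by parts gives $\int g\,\phi^{(j)}(y-h)\,db=\int(\mathcal Dg)\,\phi^{(j-1)}(y-h)\,db$. Applying this $k$ times and integrating over $y$, we get $\|\partial_v^kH(\cdot,v)\|_1\le\|\mathcal D^k(f^k)\|_\infty$.

To bound this, use for $j\le k$ the norms $[g]_j:=\sum_{i\le j}R^i\|g^{(i)}\|_\infty/i!$. They are submultiplicative by Leibniz's rule, and $[g']_{j-1}\le(k/R)[g]_j$. By \eqref{eq:f}, $[f]_k\le e$ and $[vf'/\lambda]_k\le2eM^7/R\le1/2$. The geometric series for $1/h'=\lambda^{-1}(1+vf'/\lambda)^{-1}$ then gives $[1/h']_k\le4$. Hence $[\mathcal Dg]_{j-1}\le(4k/R)[g]_j$, and
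\[
\|\partial_v^kH(\cdot,v)\|_1\le(4ek/R)^k .
\]
It follows that $H(\cdot,v)$ differs in $L^1$ from its Taylor polynomial of degree $k-1$ at $v=0$ by at most
\[
\frac{M^{7k}}{k!}\Big(\frac{4ek}R\Big)^k\le\Big(\frac{4e^2M^7}R\Big)^k\le M^{-k}.
\]
At $v=\bx^\top\bzeta$, that Taylor polynomial has degree less than $k$ in $\bzeta$. By Lemma~\ref{lem:decoy} its integrals against $G_{\bs}$ and $G_0$ agree.
\end{proof}

Apply Lemma~\ref{lem:quad} to both $p_{\bs,\kappa}$ and $p_0$, and then Lemma~\ref{lem:mask}. For every input in $\cE$ we obtain
\begin{equation}\label{eq:key}
\big\|p_{\bs,\kappa}(\cdot\mid x_0,\bx)-p_0(\cdot\mid x_0,\bx)-\kappa\Psi(\cdot-\bx^\top\btheta)\big\|_1=O(M^{-k}).
\end{equation}

\paragraph{Item 2 (distance from $p_0$).}
Since $\int\Lambda=W/2$ and $\int\Lambda(b)\cos(2b)\,db=2\pi\nu(2)\le2/W$,
\[
\|\Psi\|_1\ge\int\Psi(r)\sin(r/\lambda)\,dr=\frac{e^{-1/(2\lambda^2)}}{24W}\int\Lambda(b)\sin^2b\,db=\frac{e^{-1/2}}{96}-o(1).
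\]
For $\kappa\ge1/2$, \eqref{eq:key} gives $\TV(p_{\bs,\kappa},p_0)\ge e^{-1/2}/384-o(1)\ge1.5\cdot10^{-3}$.

\subsection{The simulating map}\label{sec:map}

By \eqref{eq:nu} and the symmetry of $\nu$, we have $\Lambda(b)\sin b=\int\sin((1+\xi)b)\,\nu(\xi)\,d\xi$. Integrating over $b$ first yields
\begin{equation}\label{eq:psi}
\Psi(r)=\frac1{24\lambda W}\int e^{-\omega^2/2}\sin(\omega r)\,\nu(\xi)\,d\xi,\qquad\omega:=\frac{1+\xi}\lambda .
\end{equation}
On $\cE$ we may restrict $\Psi(y-\bx^\top\btheta)$ to $|y|\le2W$, and then restrict \eqref{eq:psi} to $|\xi|\le1/4$, at a cost of $O(M^{-k})$ in $L^1(dy)$. The first restriction removes only a Gaussian tail, because $|\lambda b+\bx^\top\btheta|\le\frac32W$ on the support of $\Lambda$. The second is justified by \eqref{eq:nutail}.

We also need a lower bound on $p_0$. The components of $p_0$ that come from $\btheta=0$ contribute $\frac12\sum_bq_b\phi(y-\lambda b)$ to its conditional density. This is at least $1/(12W)$ times a lower Riemann sum, of mesh $1/M$, for $\int_{-3W}^{3W}\phi(y-\lambda b)\,db$. Hence
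\begin{equation}\label{eq:floor}
p_0(y\mid x_0,\bx)\ge\frac1{13W}\qquad\text{on }\cE,\text{ for }|y|\le2W .
\end{equation}

Let $Z:=\int_{-1/4}^{1/4}\nu\in[\frac15,1]$. Given $\bu\in\T^D$, the map proceeds as follows.
\begin{enumerate}[nosep]
\item Draw $x_0\sim N(W,1)$, and draw $\xi$ with density $\nu/Z$ on $[-\frac14,\frac14]$. Put $\omega:=(1+\xi)/\lambda$ if $|x_0-W|\le M$, and $\omega:=1$ otherwise.
\item Draw $\bx$ from $N(0,I_D)$ conditioned on $M\omega\bx\equiv\bu\pmod1$. This is a product of one-dimensional discrete Gaussians.
\item Draw $y\sim p_0(\cdot\mid x_0,\bx)$. Output $\bz=(x_0,\bx,y)$ and
\[
\chi:=\mathbf 1_{\cE}\,\mathbf 1\{|y|\le2W\}\,\frac{Z\,e^{-\omega^2/2}\,e^{\ii\omega y}}{24\lambda W\,p_0(y\mid x_0,\bx)} .
\]
\end{enumerate}
By \eqref{eq:floor}, $|\chi|\le1$. The variable $\xi$ can be drawn by rejection since $\nu\le W$, and $p_0$ is an explicit mixture of $\poly(M)$ components. This gives item 3.

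\paragraph{Item 1 (simulation).}
Consider the experiment in which $\bx\sim N(0,I_D)$ is drawn independently of $(x_0,\xi)$, and $\bu:=M\omega\bx\bmod1$. Given $(x_0,\xi)$, the coordinates of $\bu$ are independent with density $\sum_{j\in\Z}e^{-2\pi^2M^2\omega^2j^2}\ee(ju)$. This is within $e^{-M^2}$ of $1$, since $\omega\ge1/2$. The conditional law of $(\bx,y)$ given $(x_0,\xi,\bu)$ is the one used by the map. So this experiment is within total variation $M^{-k}$ of running the map on a uniform $\bu$.

In this experiment $\bz\sim p_0$ and $\ee(-\ip{\bs,\bu})=e^{-\ii\omega\bx^\top\btheta}$. Therefore
\[
\E\big[\psi(\bz)\im\big(\chi\,\ee(-\ip{\bs,\bu})\big)\big]
=\E\bigg[\mathbf 1_{\cE}\int_{-2W}^{2W}\frac{\psi(x_0,\bx,y)}{24\lambda W}\int_{-1/4}^{1/4}e^{-\omega^2/2}\sin\big(\omega(y-\bx^\top\btheta)\big)\nu(\xi)\,d\xi\,dy\bigg].
\]
By \eqref{eq:psi} and the two restrictions, the right-hand side is $\E\big[\mathbf 1_\cE\int\psi\,\Psi(y-\bx^\top\btheta)\,dy\big]+O(M^{-k})$. By \eqref{eq:key}, $\kappa$ times this equals $\E_{p_{\bs,\kappa}}\psi-\E_{p_0}\psi+O(M^{-k})$, which is item 1.

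\subsection{Separating the gates}\label{sec:gates}

Put $D':=400\lceil\log_2M\rceil$ and $a:=2^{-k-11}$. A Hamming ball of radius $D'/10$ in $\mathbb F_2^{D'}$ has at most $2^{0.47D'}$ points. A fixed nonzero word lies in a random subspace of dimension $D'/2$ with probability at most $2^{-D'/2}$. By a union bound, there is such a subspace $\Gamma$ for which both $\Gamma$ and $\Gamma^\perp$ have minimum distance larger than $D'/10$. The $D'/10$-neighborhood of a coset of $\Gamma$ has at most $2^{0.97D'}$ points. We can therefore choose greedily $2^{0.03D'}\ge M^{12}$ cosets at mutual distance larger than $D'/10$. Assign a different coset to each component.

Append $D'$ input coordinates $\bx'$, on which all experts have coefficient zero. Split each component into $2^{D'/2}$ components of equal weight, one for each word $\bm c$ of its coset, with mean $(a(-1)^{c_j})_j$ in the new coordinates. Any two gates are now at distance at least $2a\sqrt{D'/10}\ge2^{-k-10}\sqrt{\log M}$. The dimension, the norms and the inverse weights are at most $M^{C_0}$ for a universal $C_0$.

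Let $\bar\vphi$ be the density of $\bx'$ when $\bm c$ is uniform on all of $\mathbb F_2^{D'}$. When $\bm c$ is uniform on a coset, the density of $\bx'$ divided by $\bar\vphi$ is
\[
\E_{\bm c}\prod_j\big(1+(-1)^{c_j}\tanh(ax'_j)\big)=1+\sum_{S\in\Gamma^\perp\setminus\{0\}}\pm\prod_{j\in S}\tanh(ax_j').
\]
Under $\bar\vphi$ the coordinates are independent and $\E|\tanh(ax'_j)|\le2a$. The two densities are thus within $2^{D'}(2a)^{D'/10}=2^{-kD'/10}\le M^{-k}$ in $L^1$. Consequently the new mixture is within $M^{-k}$ of the product of the old mixture with $\bar\vphi$. We let the map append an independent $\bx'\sim\bar\vphi$. Items 1--3 are preserved, and Lemma~\ref{lem:hard} is proved. \qed

\section{Proof of the Lower Bounds}\label{sec:appD}

\subsection{Parameters}
Given $m$ and $t$, put
\[
M:=\lfloor m^{1/C_0}\rfloor,\qquad k:=4C_0t,\qquad D:=\lfloor kM^{1/k}/12\rfloor .
\]
For large $m$ we have $m\le M^{2C_0}$, so $M^{-k}\le m^{-2t}$. If $t\le c\log m$ with $c$ small, then $M^{1/k}\ge24$. This gives $D\ge2k$ and
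\begin{equation}\label{eq:D}
D\ge kM^{1/k}/24\ge c\,t\,m^{c/t}.
\end{equation}
Moreover $2^k\binom{D+k}k\le(2e(D+k)/k)^k\le(3eD/k)^k\le M$. So Lemma~\ref{lem:hard} applies. Its mixtures, including $p_0$, lie in $\cC_m(e^{-Ct}\sqrt{\log m})$ or in $\cR_m$, as required.

\subsection{Statistical queries: proof of Theorem~\ref{thm:lower}(i)}
For a query $\psi$ put $\Phi(\bu):=\E[\psi(\bz)\chi\mid\bu]$, so that $|\Phi|\le1$. Apply item 1 of Lemma~\ref{lem:hard} to $p_{\bs,1}$ and to $p_0$. For large $m$ this gives
\[
|\E_{p_{\bs,1}}\psi-\E_{p_0}\psi|\le|\hat\Phi(\bs)|+\tfrac12m^{-t},
\]
where $\hat\Phi(\bs)$ is a Fourier coefficient of $\Phi$. By Parseval's identity, $\E_{p_0}\psi$ is a valid answer under $p_{\bs,1}$ for all but at most $4m^{2t}\le4M^{D/2}$ secrets $\bs$.

Run a learner that makes at most $Q$ queries, and answer each query by its mean under $p_0$. With probability at least $2/3$ the output is within $10^{-4}$ of $p_0$. By item 2 it is then not within $10^{-4}$ of any $p_{\bs,1}$. Now draw $\bs$ uniformly from the more than $M^D$ secrets, and use the oracle for $p_{\bs,1}$ that answers $\E_{p_0}\psi$ whenever this is valid. The two runs coincide except with probability $4QM^{-D/2}$. So for some $\bs$ the learner fails with probability at least $2/3-4QM^{-D/2}$. This forces $Q\ge M^{D/2}/12$, which is at least $m^{ctm^{c/t}}$ by \eqref{eq:D}. \qed

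\subsection{From LWE to the torus}
The next lemma packs $J$ coordinates of an LWE sample into one point of the circle. It is a version of the dimension--modulus exchange of \citet{blprs2013}. Rounding with the Fej\'er kernel makes it an exact identity.

\begin{lemma}[Packing]\label{lem:pack}
Let $q\ge3$ be odd, $Q:=(q-1)/2$ and $q^J\le M$. There is a randomized map from $\ba\in\Z_q^J$ to $u\in\T$, with expected time $\poly(M)$, such that if $\ba$ is uniform then $u$ is uniform and
\begin{equation}\label{eq:pack}
\E\big[\ee(\ip{\ba,\bsigma}/q)\mid u\big]=\prod_{i=0}^{J-1}\Big(1-\frac{|\sigma_i|}Q\Big)\cdot\ee\Big(u\sum_{i=0}^{J-1}\sigma_iq^i\Big)\qquad\text{for all }\bsigma\in\{-Q,\dots,Q\}^J .
\end{equation}
\end{lemma}
\begin{proof}
Let $F(u):=\sum_{|j|\le Q}(1-|j|/Q)\,\ee(ju)$ be the Fej\'er kernel, which satisfies $0\le F\le Q$. Define a joint law in which $u$ is uniform and, given $u$, the $a_i$ are independent with $\Pr\{a_i=l\mid u\}=F(q^iu-l/q)/q$. For $|\sigma|\le Q$, orthogonality of the characters of $\Z_q$ gives
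\[
\frac1q\sum_{l\in\Z_q}F(q^iu-l/q)\,\ee(\sigma l/q)=(1-|\sigma|/Q)\,\ee(\sigma q^iu).
\]
The case $\sigma=0$ shows that the probabilities sum to one, and the general case gives \eqref{eq:pack}. If $\bsigma\ne0$, then $\sum_i\sigma_iq^i\ne0$, so \eqref{eq:pack} averages to zero over $u$. Hence $\ba$ is uniform under this law. The map draws $u$ from its conditional density given $\ba$. That density is $\prod_iF(q^iu-a_i/q)\le M$, so rejection sampling takes expected time $\poly(M)$.
\end{proof}

\subsection{The reduction: proof of Theorem~\ref{thm:lower}(ii) and (iii)}
Suppose that a density estimator as in the theorem uses at most $m^t$ samples and time $\mathsf T$. Let $n$ be large, and let $J\ge1$ satisfy
\begin{equation}\label{eq:fit}
n\le DJ\qquad\text{and}\qquad q^J\le M .
\end{equation}
We solve LWE in dimension $n$ in time $\poly(\mathsf T,m)$.

\emph{Generating samples.} Let $(\ba,l)$ be an input sample. Pad $\ba$ to length $DJ$ with uniform coordinates, which amounts to padding $\bsigma$ with zeros. Apply Lemma~\ref{lem:pack} to each of the $D$ blocks to obtain a uniform $\bu\in\T^D$.

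In the LWE case, $\|\bsigma\|_1\le n^{5/2}$ with probability $1-o(1)$; fix such a secret. The error $\omega$ is symmetric and independent of $(\ba,\bu)$, so
\begin{equation}\label{eq:phase}
\E[\ee(l/q)\mid\bu]=\kappa\,\ee(\ip{\bs,\bu}),\qquad\kappa:=\E\cos(2\pi\omega/q)\prod_i\Big(1-\frac{|\sigma_i|}Q\Big)\in[\tfrac12,1].
\end{equation}
Here each $s_j$ is the integer $\sum_i\sigma_iq^i$ formed from block $j$, so $|s_j|\le q^J\le M$. In the uniform case, the first identity of \eqref{eq:phase} holds with $\kappa=0$ and $\bs=0$.

Run the map of Lemma~\ref{lem:hard} on $\bu$, and accept $\bz$ with probability $\frac12\big(1+\im(\chi\,\ee(-l/q))\big)$. The pair $(\bz,\chi)$ is independent of $l$ given $\bu$. By \eqref{eq:phase} and item 1 of Lemma~\ref{lem:hard},
\[
\E[\psi(\bz)\mathbf 1\{\text{accept}\}]=\tfrac12\E_{p_{\bs,\kappa}}\psi+O(M^{-k})\qquad\text{for all }|\psi|\le1 .
\]
So the acceptance probability is $\frac12+o(1)$, and an accepted sample is within total variation $O(m^{-2t})$ of $p_{\bs,\kappa}$. Hence $m^t$ accepted samples are within $O(m^{-t})$ of an exact sample. We generate them as the estimator requests them.

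\emph{The test.} Let $p$ be the output of the estimator. Estimate $\TV(p,p_0)=\E_{p_0}(1-p/p_0)_+$ to within $10^{-4}$, with confidence $0.99$, from a constant number of draws from $p_0$. Answer ``LWE'' if the estimate exceeds $5\cdot10^{-4}$. When the estimator succeeds, this distance is at most $10^{-4}$ in the uniform case. In the LWE case it is at least $9\cdot10^{-4}$, by item 2. The advantage is at least $\frac13-0.02-o(1)$, and it remains above $\frac14$ when the rejection steps are cut off after polynomial time.

\emph{Part (ii).} Let $t$ be fixed. Given $n$, take $J=1$ and let $m$ be a large enough fixed power of $n$. By \eqref{eq:D}, condition \eqref{eq:fit} holds. If $\mathsf T$ were polynomial in $m$, the reduction would run in time polynomial in $n$, contrary to Assumption~\ref{ass:lwe}(a).

\emph{Part (iii).} Since $16\le k\le\log_2M$ and $D\le kM^{1/k}$, we have $D^8\le M$ for large $m$. Put $J:=\lfloor\log M/(8\log D)\rfloor\ge1$ and $n:=DJ$. The inequality $kM^{1/k}\ge e\log M$ and \eqref{eq:D} give $\log M\le9D$. Therefore $D\to\infty$, $n\le9D^2$ and $q\le2n^3\le D^8$, so \eqref{eq:fit} holds. Assumption~\ref{ass:lwe}(b) now gives
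\[
\poly(\mathsf T,m)\ge2^{\Omega(n)}=m^{\Omega(D/\log D)},
\]
and since $D\to\infty$ this means $\mathsf T\ge m^{\Omega(D/\log D)}$. Finally, $\log D\le\log k+2M^{1/(2k)}\le3M^{1/(2k)}\log k$. With \eqref{eq:D} this yields $D/\log D\ge c\,t\,m^{c/t}/\log(2t)$. \qed

\end{document}
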